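# Meeting the Maximum-Degree Bound for Scalar Linear Pliable Index Coding via Hypergraphs of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable index coding (PICOD), a server must deliver to every client some message that the client lacks. Sowjanya, Subramanian and Krishnan placed the optimal length between the nesting number and the maximum degree $\Delta$ of the hypergraph of request-sets. We show that, for scalar linear schemes, no girth assumption improves their upper bound. There are hypergraphs of arbitrarily large girth and nesting number one that need exactly $\Delta$ scalar linear transmissions over every finite field. Such examples must be very large. Among problems in which any two request-sets share at most one message, the fewest clients forcing scalar linear length $\Delta$ is a tower of twos of height $\Delta/2+O(\sqrt\Delta)$. The construction extends to any bounded block length, whereas unbounded block length achieves $O(\Delta/\log\Delta)$ on all such problems. For arbitrary schemes, we give explicit problems of optimal length $\Delta$ whose request-sets overlap in an arbitrarily small fraction of their elements.

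## I. Introduction

*Pliable index coding (PICOD)* was proposed by Brahma and Fragouli [1] as a relaxation of index coding [2]. A server broadcasts to $n$ clients. Each client already holds some messages, and is satisfied by any one message from the rest, which form its *request-set*. The aim is to minimize the number of transmissions, called the *length*. Song and Fragouli [3] gave a deterministic algorithm achieving length $O(\log^2 n)$. Krishnan, Mathew and Kalyanasundaram [4] viewed the request-sets as the edges of a hypergraph $\mathcal H$, and obtained length $O(\log^2\Gamma)$ when each edge meets at most $\Gamma$ others.

In [5], Sowjanya, Subramanian and Krishnan proved that the optimal length $\beta(\mathcal H)$ satisfies
$$\eta(\mathcal H)\le\beta(\mathcal H)\le\Delta(\mathcal H).$$
Here $\Delta(\mathcal H)$ is the maximum degree, and the *nesting number* $\eta(\mathcal H)$ measures how deeply the request-sets are nested. Their scheme is scalar linear. The two bounds meet when the request-sets form successively finer partitions [6]. The nesting bound, its generalization in [6], and the decoding-chain converses of [7], [8] all rest on the acyclic subgraph bound of [9].

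Suppose now that nesting is excluded in a strong way. Call $\mathcal H$ *simple* if any two request-sets share at most one message. The acyclic subgraph bound is then at most two, and one might expect the degree bound to be far from tight, especially if $\mathcal H$ has large girth. We determine how far it can be improved for scalar linear schemes, whose optimal length over all finite fields we denote by $\lambda(\mathcal H)$.

After setting up the model in Section II, we show in Section III that simple hypergraphs satisfy $\lambda(\mathcal H)\le 2\log^* n+O(\sqrt\Delta)$ (Theorem 1). We also show that they have vector linear schemes of length $O(\Delta/\log\Delta)$ if the block length is unrestricted (Theorem 2).

Section IV contains our main result, Theorem 3. It gives hypergraphs of any prescribed girth with $\eta(\mathcal H)=1$ and $\lambda(\mathcal H)=\Delta$, and does the same for any bounded block length. The size of the scalar examples matches Theorem 1, including the coefficient $2$. For simple hypergraphs whose request-sets have at least $k$ elements, where $4^\Delta\le k\le n$, the worst-case scalar linear length is
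$$\min\{\Delta,\ 2(\log^* n-\log^* k)\}$$
up to an additive absolute constant (Corollary 1). With no condition on the sizes of the request-sets, the smallest simple hypergraph with $\lambda(\mathcal H)=\Delta$ has $\log^* n=\Delta/2+O(\sqrt\Delta)$ (Corollary 2).

By Theorem 2, the main result cannot hold for arbitrary schemes. For these we give, in Subsection IV-E, an explicit family with nearly disjoint request-sets, $\eta(\mathcal H)=1$ and $\beta(\mathcal H)=\Delta$.

The closest earlier constructions come from graph coloring. Our recursion follows the pattern of Tutte's construction [10], which Kostochka and Nešetřil [11] adapted to obtain $d$-degenerate graphs of large girth and chromatic number $d+1$. Bradač et al. [12] showed that triangle-free examples need only $e^{O(d^2\log d)}$ vertices. In our problem a tower is unavoidable. Tutte's pigeonhole argument is unavailable when the field size is unbounded, and we replace it by a sampling argument based on zero-patterns of polynomials. Zero-patterns were used to bound linear index codes in [13], and [14] studies linear index codes under forbidden subgraphs. A transfinite relative of the $\log^* n$ behavior appears in [15], where bounds linear in $m$ are proved for conflict-free colorings of almost disjoint families on $\omega_m$.

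*Some notation and basic definitions:* We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The number of applications of $\log$ needed to bring $x$ to at most $1$ is $\log^* x$. Constants in $O(\cdot)$ are absolute.

The *incidence graph* of a hypergraph is the bipartite graph joining each edge to its vertices. The hypergraph has *girth at least $g$* if its incidence graph has no cycle of length less than $2g$. Thus "simple" means girth at least three. (Simple hypergraphs are also called linear, a word we reserve for schemes.) The nesting number $\eta(\mathcal H)$ is the largest number of levels in a complete binary tree of edges in which the two children of each node are disjoint subsets of it.

We write $[A;B]$ for the matrix $A$ stacked on $B$. A matrix is *full* if its rows are linearly independent. A matrix with no rows is full.

## II. System Model and Linear PICOD Schemes

The vertices $v$ of $\mathcal H$ index messages $b_v$ from a finite field. Each edge $R$ is a nonempty request-set, and we identify it with a client who knows $b_v$ for all $v\notin R$. A *scheme of length $\ell$* broadcasts $\ell$ field symbols, from which each client $R$ recovers $b_{d_R}$ for some fixed *decoding choice* $d_R\in R$. The least length over all finite fields and all encoders, linear or not, is $\beta(\mathcal H)$.

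In a *linear scheme of block length $\tau$* over $\mathbb F$, the messages lie in $\mathbb F^\tau$ and the server sends $\sum_v G_vb_v$, where $G_v\in\mathbb F^{\ell\times\tau}$. Its length is $\ell/\tau$. By the standard decoding criterion [3], [4], client $R$ recovers $b_{d_R}$ exactly when some $F_R\in\mathbb F^{\tau\times\ell}$ satisfies
$$F_RG_{d_R}=I_\tau,\qquad F_RG_v=0\quad\text{for all } v\in R\setminus\{d_R\}.\tag{1}$$

Let $\lambda_\tau(\mathcal H)$ be the least length of such a scheme over all finite fields, and put $\lambda=\lambda_1$. Identifying $\mathbb F_q^\tau$ with $\mathbb F_{q^\tau}$ gives $\beta\le\lceil\lambda_\tau\rceil$.

A *sum* is a transmission $\sum_{v\in I}b_v$. Over any field, it satisfies every client $R$ with $|R\cap I|=1$. The proof of [5, Theorem 1] shows that $\Delta(\mathcal H)$ sums satisfy all clients. Hence
$$\lambda_\tau(\mathcal H)\le\lambda(\mathcal H)\le\Delta(\mathcal H).\tag{2}$$

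Given decoding choices, a *decoding chain* is a sequence of clients $R_1,\dots,R_L$ with distinct choices such that $d_{R_i}\in R_j$ whenever $j\le i$. A receiver who knows all the other messages can decode these $L$ messages in order. Every scheme with these choices therefore has length at least $L$. This is the acyclic subgraph bound of [9].

**Observation 1.** A simple hypergraph has no decoding chain of length three, since $R_1\cap R_2$ would contain both $d_{R_2}$ and $d_{R_3}$. If it also has no singleton edge, then no edge contains another, and so $\eta(\mathcal H)=1$.

## III. Achievable Schemes for Simple Hypergraphs

### A. A scalar scheme with two transmissions per exponential

We group the clients by the sizes of their request-sets. We use the Lovász Local Lemma [16] in the following form. Suppose that bad events are determined by independent variables, each has probability at most $p$, and each shares variables with at most $N$ of the events, itself included. If $epN\le1$, then all of them can be avoided.

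**Lemma 1.** *There is an absolute constant $k_0\ge 8^4$ with the following property. Let $\mathcal H$ be simple with maximum degree at most $D$, let $c\ge2$ be an integer, and let $k\ge\max\{16^{D/c},D,k_0\}$. If every edge has size between $k$ and $2^{\sqrt k/2}$, then $c$ sums satisfy all clients.*

*Proof.* Color the clients independently and uniformly with $c$ colors. Call $v\in R$ *private to $R$* if no other client containing $v$ has the color of $R$.

Given the color of $R$, each $v\in R$ is private with probability at least $(1-1/c)^D\ge4^{-D/c}\ge k^{-1/2}$. These events are independent because $\mathcal H$ is simple. So $R$ has no private vertex with probability at most $e^{-\sqrt k}$.

Each edge meets at most $D2^{\sqrt k/2}$ edges, itself included. Each bad event therefore shares variables with at most $k^22^{\sqrt k}$ bad events, and the Local Lemma applies if $k_0$ is large. Choose a private vertex for each client. For each color, send the sum of the messages chosen by the clients of that color. ∎

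The next lemma handles small request-sets. It uses the familiar device of sampling messages at dyadic densities, as in [1].

**Lemma 2.** *If $\mathcal H$ is simple, has maximum degree at most $D$, and has all edges of size at most $4^D$, then $O(\sqrt D)$ sums satisfy all clients.*

*Proof.* We allow $D$ to be real. For $D$ below an absolute constant, use the scheme of [5]. For larger $D$, we find $O(\sqrt D)$ sums after which the unsatisfied clients obey the hypotheses with $D/2$ in place of $D$. Summing a geometric series then proves the lemma.

By Lemma 1 with $c=\lceil\sqrt D\rceil$ and $k=16^{\sqrt D}$, we can satisfy all clients of size at least $k$ with $c$ sums. Remove them. The remaining edges have size less than $k$, and $k\le4^{D/2}$.

For each $i\in[\lceil4\sqrt D\rceil]$, send sums over eleven independent random sets, each containing every vertex independently with probability $2^{-i}$. Fix a vertex $v$ and condition on which of these sets contain it.

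Let $R\ni v$ have $u=|R|-1\ge1$, and take $p=2^{-i}$ with $1/2\le up<1$. A set of density $p$ satisfies $R$ with probability $(1-p)^u\ge1/4$ if it contains $v$, and with probability $up(1-p)^{u-1}\ge1/8$ otherwise. Thus $R$ remains unsatisfied with probability at most $(7/8)^{11}<1/4$.

These events are independent over the edges $R\ni v$, since the sets $R\setminus\{v\}$ are disjoint. At most one edge through $v$ is a singleton. By Hoeffding's inequality, more than $D/2$ edges through $v$ remain unsatisfied with probability at most $e^{-D/10}$. This bad event shares variables with at most $(Dk)^2$ such events, so the Local Lemma applies for large $D$. ∎

**Theorem 1.** *Let $\mathcal H$ be simple, with $n$ clients and maximum degree at most $\Delta$.*

*(a) We have $\lambda(\mathcal H)\le2\log^* n+O(\sqrt\Delta)$.*

*(b) If every edge has at least $k$ vertices, where $4^\Delta\le k\le n$, then $\lambda(\mathcal H)\le2(\log^* n-\log^* k)+O(1)$.*

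*Both bounds are achieved by sums, over every field.*

*Proof.* If $4^\Delta<k_0$, the scheme of [5] suffices. Otherwise, in case (a), put $k=4^\Delta$ and first satisfy the clients of size at most $k$ by Lemma 2.

Let $k_1=k$ and $k_{i+1}=2^{\sqrt{k_i}/2}$. By Lemma 1 with $c=2$, two sums satisfy all clients with sizes in $[k_i,k_{i+1}]$. The numbers $u_i=k_i^{1/4}\ge8$ obey $u_{i+1}=2^{u_i^2/8}\ge2^{u_i}$. Hence $\max\{0,\log^* n-\log^* k\}+O(1)$ of these intervals cover all sizes from $k$ to $n$.

A client of size at least $n$ has a vertex in no other edge, because $\mathcal H$ is simple. One more sum satisfies all such clients. ∎

### B. A vector scheme whose length does not depend on $n$

Martinsson [17, Theorem 1.2] proved that triangle-free $d$-degenerate graphs have fractional chromatic number at most $(4+o(1))d/\ln d$. We combine this with the usual fractional coloring scheme for index coding [18].

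**Theorem 2.** *Every simple hypergraph $\mathcal H$ of maximum degree at most $\Delta$ has a block length $\tau$ for which $\lambda_\tau(\mathcal H)\le(4+o(1))\Delta/\ln\Delta$, as $\Delta\to\infty$. The same bound holds for $\beta(\mathcal H)$.*

*Proof.* Order the vertices and let $d_R=\min R$. Form a digraph on the clients, with an arc $R\to R'$ when $d_R\in R'\setminus\{d_{R'}\}$. Such an arc implies $d_{R'}<d_R$, so the digraph is acyclic. Its out-degrees are less than $\Delta$, so its underlying graph is $(\Delta-1)$-degenerate.

A triangle would have arcs $R\to R'\to R''$ and $R\to R''$. This would put the distinct vertices $d_R,d_{R'}$ in $R'\cap R''$. So the graph is triangle-free. By [17], there are independent sets $J_1,\dots,J_\ell$ that cover every client at least $\tau$ times, with $\ell/\tau$ within the stated bound.

Take distinct elements $\alpha_1,\dots,\alpha_\ell$ of a large finite field, and regard $b_v$ as a polynomial of degree less than $\tau$. The $i$th transmitted symbol is the sum of $b_v(\alpha_i)$ over the set $\{d_R:R\in J_i\}$. Each $R\in J_i$ meets this set only in $d_R$. Thus every client obtains $\tau$ values of its chosen polynomial and can interpolate. ∎

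## IV. Hypergraphs without Nesting That Meet the Degree Bound

### A. The main result

**Definition 1.** A hypergraph is *$(j,g)$-sparse* if it has maximum degree at most $j$, girth at least $g$, and at least $g$ vertices in every edge.

**Theorem 3.** *Let $\Delta\ge2$ and $g\ge3$.*

*(a) There is a $(\Delta,g)$-sparse hypergraph $\mathcal H$ with $\lambda(\mathcal H)=\Delta$, whose number $n$ of clients satisfies*
$$\log^* n\le \Delta/2+\log^*(g\Delta)+O(1).$$

*(b) For every $\tau_0$ there is a $(\Delta,g)$-sparse hypergraph $\mathcal H$ with $\lambda_\tau(\mathcal H)=\Delta$ for all $\tau\le\tau_0$.*

By Observation 1, these hypergraphs have nesting number one and no decoding chain longer than two. The following informal example explains the plan of the proof.

**Example 1.** Consider scalar schemes of length $\ell$ over $\mathbb F_2$. Take many disjoint copies of a hypergraph that needs $j$ transmissions. Add a much smaller set $X$ of new clients, and put each message into the request-set of a random new client.

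There are fewer than $2^\ell$ possible decoding vectors $F_x$. So, whatever the scheme, we expect a copy whose new clients all use the same vector and all decode messages elsewhere. By (1), the vectors $G_v$ of that copy lie in a hyperplane. This gives $\ell-1\ge j$, at the price of one unit of degree and one exponential in size.

The proof goes further in two ways. It treats all fields with a size bound independent of the field, although the vectors $F_x$ may then all be different. It also gains two transmissions per exponential, as is needed to match Theorem 1.

### B. Constrained problems and three lemmas

Fix $\Delta$, $g$, a block length $\tau$, and an algebraically closed field $\mathbb K$. Put $\ell=\tau\Delta-1$. Throughout, $T$ is an integer with
$$T\ge\max\{T_0,\ g,\ 2^{\tau\Delta}\}.\tag{3}$$
Here $T_0$ is an absolute constant, large enough for the inequalities between functions of $T$ used below.

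A *constraint* at a vertex $v$ is a matrix $W_v$ over $\mathbb K$ with $\ell$ columns. A hypergraph with constraints is *solvable* if there are choices $d_R$ and matrices $G_v,F_R$ over $\mathbb K$ that satisfy (1) for every edge and $W_vG_v=0$ for every vertex.

**Observation 2.** If $W$ is full, $WG=0$ and $FG=I_\tau$, then $[W;F]$ is full. Indeed, multiplying a row relation $\alpha W+\gamma F=0$ by $G$ gives $\gamma=0$, and then $\alpha=0$.

The first lemma replaces the pigeonhole step of Example 1.

**Lemma 3.** *Let $\mu_0$ be a finitely supported distribution on full $a\times\ell$ matrices, and let $0<\epsilon<1$. There is an event of probability at least $\epsilon^{2^\ell}$ whose conditional distribution $\mu$ has the following property. For every matrix $U$ with $\ell$ columns,*
$$\Pr_{W\sim\mu}\big([W;U]\text{ is full}\big)\quad\text{is either } 0 \text{ or at least } 1-\epsilon.\tag{4}$$

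*Proof.* Let $\pi(W)$ be the vector of $a\times a$ minors of $W$. It lies in a space of dimension at most $2^\ell$. Start with $L$ equal to this space. While some linear subspace $L'$ satisfies
$$\epsilon<\Pr\big(\pi(W)\in L'\mid\pi(W)\in L\big)<1,$$
replace $L$ by $L\cap L'$. The dimension drops at each step, so the final event $\pi(W)\in L$ has probability at least $\epsilon^{2^\ell}$. Given this event, every subspace contains $\pi(W)$ with probability $1$ or at most $\epsilon$.

If $[W;U]$ has more than $\ell$ rows, it is never full. Otherwise, for fixed $U$, its maximal minors are linear forms in $\pi(W)$, by Laplace expansion. So it fails to be full exactly when $\pi(W)$ lies in a certain subspace. ∎

The next two lemmas control all decoding matrices at once. They use three known results.

- *Effective Nullstellensatz* [19]. If polynomials $P_i$ of degree at most three in $r\ge2$ variables have no common zero in $\mathbb K^r$, then $\sum_iQ_iP_i=1$ for some $Q_i$ of degree at most $3^r$.
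- *Zero-patterns* [20]. The zero-pattern of a list of polynomials at a point records which of them vanish there. Over any field, $u$ polynomials of degree at most $D$ in $\nu$ variables have at most $\binom{uD+\nu}{\nu}\le(uD+1)^\nu$ zero-patterns.
- *Vapnik–Chervonenkis inequality* [21, Theorem 12.5]. Suppose a class of events has at most $\Pi$ traces on any $s$ points. For $s$ independent identically distributed samples, the probability that some event's empirical frequency differs from its probability by more than $\delta$ is at most $8\Pi e^{-s\delta^2/32}$.

Put $S=2^{3T^4}$. Call a subset of $\mathbb K^\nu$ *tame* if membership in it is determined by the zero-pattern of at most $2^{3S}$ polynomials of degree at most $S$.

**Lemma 4.** *Let $\mathcal H$ have at most $T$ vertices and maximum degree at most $\Delta$. Suppose each constraint has at most $\ell$ rows, and its entries are affine functions of a parameter $f\in\mathbb K^\nu$. Then the set of $f$ for which the constrained problem is unsolvable is tame.*

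*Proof.* The edge sizes sum to at most $T\Delta$, so there are at most $2^{T\Delta}\le2^S$ ways to make the decoding choices. Fix one.

The conditions on $G_v,F_R$ are equations of degree at most two, with coefficients affine in $f$. By (3), the number of unknowns and the number of equations are each at most $2T\log^2T\le T^2$. Add dummy unknowns so that there are exactly $r=T^2$.

By the effective Nullstellensatz, the equations have no solution exactly when a linear system for the coefficients of the $Q_i$ has a solution. There are at most $(3^r+3)^r\le4^{r^2}$ relevant monomials. The augmented matrix of this linear system thus has at most $r4^{r^2}+1\le S$ rows and columns, and its entries are affine in $f$.

Whether the linear system has a solution is determined by which minors of this matrix vanish. There are at most $4^S$ minors, each of degree at most $S$ in $f$. Collecting them over all decoding choices proves the lemma. ∎

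**Lemma 5.** *Let $Z_1,\dots,Z_s$ be independent copies of a random variable $Z$ with finitely many values, where $s\le2^{T^{13}}$. For each value $z$, let $C_z\subseteq\mathbb K^\nu$ be tame. Suppose $1\le\nu\le s\delta^22^{-T^5}$. Then, with probability at least $0.99$,*
$$\left|\frac{|\{i:f\in C_{Z_i}\}|}{s}-\Pr(f\in C_Z)\right|\le\delta\qquad\text{for all } f\in\mathbb K^\nu.$$

*Proof.* By the zero-pattern bound, the events $\{z:f\in C_z\}$, indexed by $f$, have at most $(s2^{3S}S+1)^\nu\le2^{4S\nu}$ traces on $s$ points. The failure probability is therefore at most $8\cdot2^{4S\nu}\exp(-2^{T^5}\nu/32)\le0.01$. ∎

### C. Proving Theorem 3

The induction concerns hypergraphs that remain hard under random constraints.

**Definition 2.** Let $1\le j\le\Delta$. A *$(j,T)$-obstruction* is a random $(j,g)$-sparse hypergraph, on a fixed set of at most $T$ vertices, with the following property. Let $\mu_0$ be any finitely supported distribution on full $\tau(\Delta-j)\times\ell$ matrices. Draw the constraints from $\mu_0$, independently of each other and of the hypergraph. Then the resulting problem is unsolvable with probability at least $2^{-T}$.

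A single edge on $g$ vertices is a $(1,T)$-obstruction. Indeed, its constraints have kernels of dimension $\tau-1$, whereas (1) requires $G_{d_R}$ to have rank $\tau$.

**Proposition 1.** *Suppose that a $(j,T)$-obstruction exists, and put $T'=2^{T^{13}}$.*

*(a) If $j+1\le\Delta$, then a $(j+1,T')$-obstruction exists.*

*(b) If $\tau=1$ and $j+2\le\Delta$, then a $(j+2,T')$-obstruction exists.*

*Proof.* Let the given obstruction have $M\le T$ vertices. Put $s=2^{T^{12}}$ and $\epsilon=2^{-T^8}$. Take disjoint sets $X,Y$ of *labels* with
$$|X|=s\,2^{-T^{10}},\qquad |Y|=s\,2^{-T^7}.$$

*The construction.* Take independent samples of the given obstruction on disjoint vertex sets, and call them *copies*. Give their vertices *slots* as follows.

- For (a), take $s$ copies. Each vertex has one $X$-slot.
- For (b), take $s$ copies of type $XX$, in which each vertex has two $X$-slots. Also take $s$ copies of type $XY$, in which each vertex has one $X$-slot and one $Y$-slot.

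Independently assign a uniform label from $X$ to each $X$-slot, and a uniform label from $Y$ to each $Y$-slot. Let $B$ be the bipartite multigraph between copies and labels with one edge for each slot. *Delete* every copy that lies on a cycle of $B$ of length less than $2g$, counting two parallel edges as a cycle. A deleted copy loses its edges and slots, and its vertices remain as isolated vertices.

For each label $z$, let $R_z$ be the set of vertices with a surviving slot labeled $z$. Add $R_z$ as an edge if $|R_z|\ge g$, and otherwise *discard* it. Call the resulting hypergraph $\mathcal H'$.

It has at most $2sM\le T'$ vertices, and its degrees and edge sizes are as required. A cycle of length less than $2g$ in its incidence graph cannot lie within one copy. Contracting the copies would turn it into a nonempty closed trail in $B$, of length less than $2g$, through surviving copies. Such a trail contains a cycle, which is impossible. So $\mathcal H'$ has girth at least $g$.

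A cycle of length $2i$ in $B$ is specified by $i$ copies and two slots in each. It requires $i$ disjoint pairs of slots to have equal labels. The expected number of deleted copies is thus at most
$$\sum_{i<g}i\left(\frac{2s(2M)^2}{|X|}\right)^i\le\sum_{i<g}i\,\big(8T^22^{T^{10}}\big)^i\le2^{2T^{11}}.$$
By Markov's inequality, with probability at least $0.99$,
$$\text{at most } |X| \text{ copies are deleted.}\tag{5}$$

*Conditioning the constraints.* Let $\mu_0$ be a distribution as in Definition 2 for the new obstruction, and obtain $\mu$ from Lemma 3. All constraints fall in the event of that lemma with probability at least
$$\epsilon^{2^\ell\cdot2sM}\ge2^{-2sT^{10}}\ge2\cdot2^{-T'}.$$
Given this, they are independent with distribution $\mu$. It therefore suffices to show that $\mathcal H'$, with constraints $W_v\sim\mu$, is unsolvable with probability at least $1/2$.

*Blocked copies.* Let $F=(F_z)$ assign a $\tau\times\ell$ matrix to each label. The *extended constraint* at $v$ is $W_v$ stacked with the matrices $F_z$ of the labels of its slots. Say that $F$ *blocks* a copy if that copy is unsolvable with its extended constraints. These definitions refer to the copies before any deletion.

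Fix $F$. Within a copy, the extended constraints are independent, identically distributed, and independent of the copy's hypergraph. They have $\tau(\Delta-j)\le\ell$ rows. Suppose that each is full with probability at least $\rho$. Conditioning on all of them being full and applying Definition 2 gives
$$\Pr(F\text{ blocks the copy})\ge(\rho/2)^T.\tag{6}$$
By Lemma 4, the assignments $F$ that block a given copy form a tame set. So Lemma 5 applies to the $s$ copies of one type. A sample consists of a copy's hypergraph, constraints and labels.

*What a solution would give.* Suppose that $\mathcal H'$ has a solution. If $R_z$ is an edge, let $F_z$ be its decoding matrix. By Observation 2 at the vertex $d_{R_z}$, the matrix $[W;F_z]$ is full for some $W$ in the support of $\mu$. For $x\in X$ with $R_x$ discarded, choose any $F_x$ with this property, which is possible since $\tau(\Delta-j)\le\ell$. By (4),
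$$\Pr_{W\sim\mu}\big([W;F_x]\text{ is full}\big)\ge1-\epsilon\qquad\text{for every } x\in X.\tag{7}$$
The matrices for discarded sets $R_y$, $y\in Y$, are chosen later.

Call a surviving slot at $v$ with label $z$ *inactive* if $R_z$ is discarded or $d_{R_z}=v$. Each label has at most $g$ inactive slots. Every other surviving slot is *active*, and satisfies $F_zG_v=0$. Call a copy *spoiled* if it is deleted or has an inactive slot. On an unspoiled copy, the solution satisfies the extended constraints. Hence
$$\text{every copy blocked by } F \text{ is spoiled.}\tag{8}$$

*Proof of (a).* Apply Lemma 5 with $\nu\le T|X|$ and $\delta=8^{-T}$. With probability at least $0.98$, its conclusion and (5) both hold. Suppose there is also a solution.

By (7), we may take $\rho=1/2$ in (6). So at least $s(4^{-T}-8^{-T})\ge s8^{-T}$ copies are blocked. At most $(g+1)|X|\le2Ts2^{-T^{10}}$ copies are spoiled. This contradicts (8).

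*Proof of (b).* The $F_z$ are now row vectors. Given $(F_x)_{x\in X}$ and a further row vector $F^*$, call a pair $(W,x)$ *regular* if $[W;F_x]$ and $[W;F^*]$ are both full and have the same row space. Call a vertex of a type $XY$ copy regular if its constraint and $X$-label form a regular pair. For a fixed pair, regularity is determined by which minors of $[W;F^*;F_x]$ vanish, so it defines a tame set of parameters.

Apply Lemma 5 three times:

- to the blocked copies of type $XX$, with $\nu\le T|X|$ and $\delta=2^{-3T^9}$;
- to the blocked copies of type $XY$, with $\nu\le2T|Y|$ and $\delta=8^{-T}$;
- to the regular vertices among the $sM$ vertices of type $XY$ copies, with $\nu\le2T|X|$ and $\delta=\epsilon$.

With probability at least $0.96$, all three conclusions and (5) hold. Suppose there is also a solution. For independent $W\sim\mu$ and uniform $x,x'\in X$, put
$$\theta=\Pr\big([W;F_x;F_{x'}]\text{ is full}\big).$$

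*Case 1: $\theta\ge\epsilon$.* By (6), at least $s(2^{-T^9-T}-2^{-3T^9})\ge s2^{-2T^9}$ copies of type $XX$ are blocked. These copies have no $Y$-slots, so at most $(g+1)|X|\le2Ts2^{-T^{10}}$ of them are spoiled. This contradicts (8).

*Case 2: $\theta<\epsilon$.* By averaging, some $F^*=F_{x_0}$ satisfies $\Pr_{W,x}([W;F^*;F_x]\text{ is full})<\epsilon$. Together with (7), this shows that a random pair $(W,x)$ is irregular with probability at most $3\epsilon$. Hence at most $4\epsilon sM$ vertices of type $XY$ copies are irregular.

Call $y\in Y$ *good* if $[W;F^*;F_y]$ is full for some $W$ in the support of $\mu$. If $R_y$ is discarded, choose $F_y$ to make $y$ good. This is possible by (7), since the stacked matrix has $\Delta-j\le\ell$ rows.

If $R_y$ is an edge, let $v=d_{R_y}$ and let $x$ be the $X$-label of $v$. Suppose that $v$ is regular and its $X$-slot is active. Then $[W_v;F_x]G_v=0$, so $[W_v;F^*]G_v=0$ by regularity. Since $F_yG_v=1$, Observation 2 shows that $y$ is good. The sets $R_y$ are disjoint, so the number of labels in $Y$ that are not good is at most
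$$4\epsilon sM+g|X|\le|Y|/4.$$

Now draw $W\sim\mu$ and uniform $x\in X$, $y\in Y$ independently. By (4), with probability at least $3/4-\epsilon-3\epsilon\ge1/2$, the matrix $[W;F^*;F_y]$ is full and $(W,x)$ is regular. In that event $[W;F_x;F_y]$ is full.

By (6), at least $s(4^{-T}-8^{-T})\ge s8^{-T}$ copies of type $XY$ are blocked. At most $|X|+g(|X|+|Y|)\le3Ts2^{-T^7}$ are spoiled. This again contradicts (8). ∎

*Proof of Theorem 3.* For (a), take $\tau=1$ and $T_1=\max\{T_0,g,2^\Delta\}$. Start from the $(1,T_1)$-obstruction. Apply Proposition 1(b) repeatedly, and Proposition 1(a) once if $\Delta$ is even. After at most $\Delta/2$ steps we obtain a $(\Delta,N)$-obstruction, where $N$ does not depend on $\mathbb K$.

Its constraints have no rows. Take $\mathbb K$ to be the algebraic closure of a finite field $\mathbb F$. We conclude, after adding isolated vertices, that some $(\Delta,g)$-sparse hypergraph on $[N]$ has no scalar linear scheme of length $\Delta-1$ over $\mathbb F$. It has no shorter scheme either, since a scheme can be padded.

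Let $\mathcal H$ be the disjoint union of *all* $(\Delta,g)$-sparse hypergraphs on $[N]$. A scheme for $\mathcal H$ restricts to each of them. So $\lambda(\mathcal H)\ge\Delta$, and equality follows from (2).

Each hypergraph in the union has at most $N\Delta$ edges, so $n\le N\Delta\,2^{N^2\Delta}\le2^{N^{13}}$. Since $(2^{T^{13}})^{14}\le2^{T^{14}}$, each application of $T\mapsto2^{T^{13}}$ raises $\log^*(T^{14})$ by at most one. Therefore
$$\log^* n\le\Delta/2+1+\log^*(T_1^{14})\le\Delta/2+\log^*(g\Delta)+O(1).$$

For (b), take $T_1=\max\{T_0,g,2^{\tau_0\Delta}\}$ and apply Proposition 1(a) $\Delta-1$ times. The resulting $N$ depends neither on the field nor on $\tau\le\tau_0$. The corresponding disjoint union needs at least $\tau\Delta$ transmitted symbols at each such block length. ∎

### D. Matching bounds for simple hypergraphs

**Corollary 1.** *Let $4^\Delta\le k\le n$ be integers. Among simple hypergraphs with maximum degree at most $\Delta$, at most $n$ clients, and at least $k$ vertices in every edge, the largest value of $\lambda(\mathcal H)$ is*
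$$\min\{\Delta,\ 2(\log^* n-\log^* k)\}+O(1).$$

*Proof.* The upper bound follows from (2) and Theorem 1(b). For the lower bound, let $\Delta'=\min\{\Delta,\,2(\log^* n-\log^* k)-C\}$, where $C$ is a large integer constant. We may assume $\Delta'\ge2$. Apply Theorem 3(a) with degree $\Delta'$ and $g=k$. Since $\log^*(k\Delta')\le\log^* k+O(1)$, the resulting hypergraph has at most $n$ clients. ∎

**Corollary 2.** *Let $n(\Delta)$ be the fewest clients in a simple hypergraph with $\lambda(\mathcal H)=\Delta(\mathcal H)=\Delta$. Then*
$$\Delta/2-O(\sqrt\Delta)\le\log^* n(\Delta)\le\Delta/2+\log^*\Delta+O(1).$$

*Proof.* Use Theorem 1(a), and Theorem 3(a) with $g=3$. ∎

**Remark 1.** On the hypergraphs of Theorem 3(b), every linear scheme of block length at most $\tau_0$ is longer than the scheme of Theorem 2 by a factor of at least $(1/4-o(1))\ln\Delta$. This holds however large $\tau_0$ is chosen in terms of $\Delta$ and $g$.

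### E. An explicit family for arbitrary schemes

If request-sets may share a small fraction of their elements, the degree bound can be tight for all schemes. The construction is in the spirit of Zykov's triangle-free graphs [22].

**Theorem 4.** *For all $\Delta\ge1$ and $k\ge3$ there is a hypergraph $\mathcal H$ with $\beta(\mathcal H)=\Delta(\mathcal H)=\Delta$ in which distinct edges satisfy*
$$|R\cap R'|\le\min\{|R|,|R'|\}/k.$$
*In particular, $\eta(\mathcal H)=1$, and any $k$ clients can be satisfied by one transmission.*

*Proof.* We define clients and *cells* on $\Delta$ levels. Each has a *support* in $U=[k^{\Delta-1}]$.

At level one there is a client for each $u\in U$, with a single cell. Both have support $\{u\}$. For $j\ge2$, a level-$j$ client is an ordered tuple $(A_1,\dots,A_k)$ of level-$(j-1)$ cells with pairwise disjoint supports. It has $k$ new cells of its own, the $h$th of which has *parent* $A_h$. The support of the client and of its cells is the union of the supports of the $A_h$. It has size $k^{j-1}$.

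The messages are the level-$\Delta$ cells. Identify each cell with the set of messages descended from it, and let a client's request-set be the union of its cells. Each message lies in exactly one client per level, so every degree is $\Delta$.

By symmetry, all subsets of $U$ of size $k^{j-2}$ support the same positive number of level-$(j-1)$ cells. Hence all level-$(j-1)$ cells have the same number of children, and this number is at least $k!$. So cells on one level have equal size, and request-set sizes do not increase with the level.

Clients on the same level are disjoint. If a client $R'$ on an earlier level meets the $h$th cell of $R=(A_1,\dots,A_k)$, then its support lies in that of $A_h$. This happens for at most one $h$, which gives the intersection bound. It follows that no edge contains another. Also, each of any $k$ clients has a message outside the other $k-1$ request-sets, and the sum of these messages satisfies them all.

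Now fix any decoding choices. We claim that every subset of $U$ of size $k^{j-1}$ supports a level-$j$ cell $A$ for which there is a decoding chain $R_1,\dots,R_j$ with
$$A\subseteq R_1\cap\dots\cap R_j,\qquad A\cap\{d_{R_1},\dots,d_{R_j}\}=\{d_{R_j}\}.$$

This is clear for $j=1$. For $j\ge2$, split the subset into $k$ equal parts. Induction gives cells $A_1,\dots,A_k$ and their chains, whose last decoded messages we call $e_1,\dots,e_k$. The $k!$ orderings of these cells define disjoint level-$j$ clients. Since $k!>k$, one such client $R$ contains no $e_h$. Its choice $d_R$ lies in one of its cells $A$, and $A\subseteq A_h\setminus\{e_h\}$ for some $h$. Appending $R$ to the chain of $A_h$ proves the claim.

Thus there is always a decoding chain of length $\Delta$, so $\beta(\mathcal H)\ge\Delta$. Equality follows from [5]. ∎

## V. Discussion

For scalar linear schemes, the degree bound of [5] cannot be lowered by even one transmission under any assumption of large girth and large request-sets. On simple hypergraphs it can be lowered substantially once the number of clients is taken into account, and Corollary 1 gives the exact dependence, up to an additive constant, when the request-sets are large. For arbitrary schemes, Theorem 4 shows that the gap between the two bounds of [5] can be as large as possible, even when every subproblem with a bounded number of clients has length one.

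We have not determined the worst case of $\beta(\mathcal H)$ on simple hypergraphs. Theorem 2 gives $O(\Delta/\log\Delta)$, but our lower bound uses both linearity and a bound on the block length. Whether $\beta(\mathcal H)$ is unbounded on this class is left open. It would also be interesting to reduce the error term in Corollary 2, and to make the construction of Theorem 3 explicit.

## References

[1] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, pp. 6192–6203, 2015.

[2] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, pp. 2825–2830, 2006.

[3] L. Song and C. Fragouli, "A polynomial-time algorithm for pliable index coding," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 979–999, 2018.

[4] P. Krishnan, R. Mathew, and S. Kalyanasundaram, "Pliable index coding via conflict-free colorings of hypergraphs," *IEEE Trans. Inf. Theory*, vol. 70, no. 6, pp. 3903–3921, 2024.

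[5] Tulasi Sowjanya B., V. Subramanian, and P. Krishnan, "Bounding the optimal length of pliable index coding via a hypergraph-based approach," in *Proc. IEEE ITW*, 2022, pp. 696–701; arXiv:2208.10389.

[6] Tulasi Sowjanya B. and P. Krishnan, "A hypergraph based lower bound on pliable index coding based on nested side-information sets," arXiv:2511.01539, 2025.

[7] T. Liu and D. Tuninetti, "Tight information theoretic converse results for some pliable index coding problems," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, pp. 2642–2657, 2020.

[8] L. Ong, B. N. Vellambi, P. Sadeghi, and J. Kliewer, "Performance bounds on pliable index coding using absent receivers," arXiv:2512.06312, 2025.

[9] M. J. Neely, A. S. Tehrani, and Z. Zhang, "Dynamic index coding for wireless broadcast networks," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7525–7540, 2013.

[10] B. Descartes, "Solution to advanced problem no. 4526," *Amer. Math. Monthly*, vol. 61, p. 352, 1954.

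[11] A. V. Kostochka and J. Nešetřil, "Properties of Descartes' construction of triangle-free graphs with high chromatic number," *Combin. Probab. Comput.*, vol. 8, no. 5, pp. 467–472, 1999.

[12] D. Bradač, J. Fox, R. Steiner, B. Sudakov, and S. Zhang, "Coloring small locally sparse degenerate graphs and related problems," arXiv:2601.15245, 2026.

[13] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," arXiv:1809.01873, 2018.

[14] I. Haviv, "On minrank and forbidden subgraphs," arXiv:1806.00638, 2018.

[15] A. Hajnal, I. Juhász, L. Soukup, and Z. Szentmiklóssy, "Conflict free colorings of (strongly) almost disjoint set-systems," arXiv:1004.0181, 2010.

[16] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[17] A. Martinsson, "Triangle-free $d$-degenerate graphs have small fractional chromatic number," arXiv:2501.18238, 2025.

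[18] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5811–5823, 2013.

[19] J. Kollár, "Sharp effective Nullstellensatz," *J. Amer. Math. Soc.*, vol. 1, no. 4, pp. 963–975, 1988.

[20] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, no. 3, pp. 717–735, 2001.

[21] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[22] A. A. Zykov, "On some properties of linear complexes," *Mat. Sbornik*, vol. 24(66), no. 2, pp. 163–188, 1949.
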